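# Out-of-distribution Robust Optimization under Label Shift: The Value of Decision Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual robust linear optimization when the cost vector undergoes an unknown label shift and only $M$ unlabeled test contexts are observed. Reweighting methods pay for the error of a density ratio estimate, and this error cannot be made uniformly small. We show that the difficulty of certifying the risk of a decision rule is determined instead by the diversity of its decisions. Let $\Psi(M)=\mathbb E\,M^{-\sin^2\angle(x,x')}$, where $x$ and $x'$ are the decisions on two independent instances. For a Gaussian training distribution, arbitrary bounded shifts and every decision rule, the minimax error lies between two fixed powers of $\Psi(M)/\log M$, with constants that do not depend on the dimension. The error is therefore logarithmic in one dimension, but polynomial, down to an exponentially small floor, in high-dimensional problems where the context is valuable. A simulation algorithm attains the upper bound without estimating the density ratio. We also obtain conditional coverage and value-at-risk regret guarantees, and extend the results to conditionally Gaussian training distributions.

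## 1 Introduction

In contextual optimization, a decision is chosen after the covariates are seen but before the objective is revealed (Sadana et al., 2025). Cai, Jiang and Li (2024) introduced an out-of-distribution (OOD) version, whose goal is a small value-at-risk (VaR) under a test distribution $\mathcal Q$ that differs from the training distribution $\mathcal P$. Their method reweights the training data. Its coverage guarantee is marginal and contains the term $D_{\rm TV}(\mathcal Q,\hat{\mathcal Q})$, the error in estimating the test distribution. In a Gaussian example with a known density ratio, they show that shift structure avoids over-conservative decisions. They leave conditional coverage open.

This raises the question of whether the benefit survives when the shift must be learned. Under label shift, learning the density ratio is a deconvolution problem in the dimension of the cost vector. Even in one dimension, quantiles can then be learned only at logarithmic rates, so large linear programs look hopeless. We show that they can be exponentially easier than small ones. We make three contributions.

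First, for every decision rule we determine, up to a fixed power, the minimax error of certifying its risk under an unknown label shift. The answer is a collision probability of the rule's decisions, which can be computed from training data. We assume no smoothness of the shift or of the rule.

Second, we obtain conditional coverage and a regret bound against the VaR-optimal decision under $\mathcal Q$. The method needs only an estimate of the density ratio of the observed contexts.

Third, we identify two sources of diversity that give polynomial rates: valuable contexts and varying constraints.

**Related Literature.** Contextual robust optimization without shift is studied by Chenreddy et al. (2022) and Sun et al. (2023), and Wang et al. (2024) treat covariate shift. Weighted calibration goes back to Tibshirani et al. (2019) and Podkopaev and Ramdas (2021). Three further streams are relevant.

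(i) Continuous label shift. Zhang et al. (2013) estimate the density ratio by kernel mean matching. Liu and Guo (2026) prove polynomial rates for scalar labels when the ratio satisfies a source condition. Choi (2026) works with parametric tilts, and Lee et al. (2023) estimate target means by solving an integral equation. Our rates require no regularity of the ratio beyond a second moment.

(ii) Deconvolution. Logarithmic rates under Gaussian noise are classical (Carroll and Hall, 1988; Fan, 1991), and our lower bounds use their idea of oscillating perturbations. The closest result is that of Xie (2026), who proves logarithmic minimax rates for posterior quantiles and conditional coverage in the scalar normal means model. This corresponds to the extreme case $\Psi\equiv1$. Our algorithm adapts simulation-extrapolation (Cook and Stefanski, 1994; Stefanski and Bay, 1996). Gupta and Rusmevichientong (2021) evaluate the expected cost of linear programming policies from noisy costs.

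(iii) Gaussian analysis. Hermite tails of half-spaces are used by Klivans et al. (2008). The near-orthogonality of high-degree ridge functions appears in Donoho and Johnstone (1989) and Diakonikolas et al. (2017). In our problem the direction of the half-space depends on the context, and hence on the cost. Our main technical step is a Hermite tail bound that allows this dependence.

## 2 Problem Setup

### 2.1 Robust Contextual LP and Certificates

An instance consists of a cost $c\in\mathbb R^n$, a context $z\in\mathbb R^d$ and constraint data $a=(A,b)$. Having seen $(z,a)$, one would like to solve, for a given $\alpha\in(0,1)$,
$$\min_x\ \mathrm{VaR}^{\mathcal Q}_\alpha(c^\top x\mid z)\quad\text{s.t. } Ax=b,\ x\ge0 .$$
The form of the constraints plays no role below. A *decision rule* is a measurable map $x(z,a)$ into the feasible set. A zero decision carries no risk, and we assume $x\neq0$. A *certificate* is a measurable map $t(z,a)\in[-\infty,\infty]$, and its *coverage* is
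$$\mathrm{cov}_{\mathcal Q}(x,t)=\mathcal Q\big(c^\top x(z,a)\le t(z,a)\big).$$
The conditional VaR is the smallest certificate with conditional coverage $\alpha$. An uncertainty set $\mathcal U(z)$ also produces a pair $(x,t)$, namely the robust solution and its worst-case cost. The coverage of this pair is at least $\mathcal Q(c\in\mathcal U(z))$.

### 2.2 Label Shift

Label shift means that $d\mathcal Q/d\mathcal P=w(c)$ for an unknown function $w$. The test data are $M$ independent pairs $(z'_j,a'_j)$ from $\mathcal Q$, without costs. Write $\|w\|=(\mathbb E_{\mathcal P}w^2)^{1/2}$.

**Assumption 1.** Under $\mathcal P$, the pair $(c,z)$ is nondegenerate Gaussian and independent of $a$. It has $n$ canonical correlations, all in $[\underline\rho,\bar\rho]\subset(0,1)$.

The analytical example of Cai et al. satisfies this assumption. We first treat $\mathcal P$ as known. Section 3.4 relaxes both conditions. Unless stated otherwise, the constants $C$ and $\gamma$ are positive and depend only on $\underline\rho,\bar\rho$. The value of $C$ may change between occurrences.

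Change coordinates so that $c^\top x$ is preserved, and move the part of $z$ that is independent of $c$ into $a$. We may then assume that under $\mathcal P$,
$$c\sim\mathcal N(\mu,I_n),\qquad z\sim\mathcal N(0,I_n),\qquad c\mid z\sim\mathcal N(\mu+Rz,\ I-R^2),\tag{1}$$
where $R$ is diagonal with entries in $[\underline\rho,\bar\rho]$. Norms and angles refer to these coordinates. For fixed $x,x'$, the cosine of $\angle(x,x')$ is thus the correlation between $c^\top x$ and $c^\top x'$.

### 2.3 Decision Diversity

Let $x,x'$ be the decisions of a rule on two independent training instances. Define
$$\Psi_x(T)=\mathbb E\big[T^{-\sin^2\angle(x,x')}\big]\quad(T\ge1),\qquad \mathcal E_x(T)=\frac{\Psi_x(T)}{\log T}\quad(T\ge3).$$
The function $\Psi_x(T)\in[1/T,1]$ is a smoothed probability that two decisions are parallel up to an angle $1/\sqrt{\log T}$. It equals $1$ if all decisions are parallel. It is polynomially small if they are, with high enough probability, a constant angle apart.

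## 3 OOD Robust Optimization without the Density Ratio

### 3.1 Algorithm

Algorithm 1 turns each test context into several synthetic labeled instances. At level $s$, the synthetic cost is distributed as a noisy copy of a test cost, and $s=1$ would mean no noise. Only small values of $s$ can be simulated. The algorithm measures coverage at those values and extrapolates to $s=1$.

> **Algorithm 1: OOD-RO by Simulation-Extrapolation**
>
> **Input:** test data, a family $\Pi$ of pairs $(x,t)$, a level $\alpha$, and a number $T\ge3$.
>
> 1. Set $L=4e/\underline\rho$ and $K=\lceil\log T/(4\log L)\rceil$. For $m=0,\dots,K$, set
> $$s_m=\frac{\underline\rho\, m}{2K},\qquad\lambda_m=\prod_{l\ne m}\frac{1-s_l}{s_m-s_l}.$$
> 2. For each $j$ and $m$, draw $c_{jm}\sim\mathcal N(\mu+s_mR^{-1}z_j',\ I-s_m^2R^{-2})$. Then draw a new context $z_{jm}\sim\mathcal P(\,\cdot\mid c=c_{jm})$.
> 3. For $(x,t)\in\Pi$, compute
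> $$\widehat{\mathrm{cov}}(x,t)=\sum_{m=0}^K\frac{\lambda_m}M\sum_{j=1}^M\mathbf 1\{c_{jm}^\top x(z_{jm},a_j')\le t(z_{jm},a_j')\}.$$
>
> **Output:** the pairs with $\widehat{\mathrm{cov}}(x,t)\ge\alpha$.

For example, $\Pi$ may consist of the robust solutions and values for the boxes $\hat f(z)\pm\eta\hat h(z)$ of Cai et al., with $\eta$ on a grid. One then selects the smallest accepted $\eta$. For $T\le M$, each pair requires $O(M\log M)$ calls to the LP solver.

### 3.2 Algorithm Analysis

**Theorem 1.** *Under Assumption 1, let $\Pi$ be countable, and let the events $\{c^\top x\le t\}$, $(x,t)\in\Pi$, have VC dimension at most $V$, where $1\le V\le M/3$. Take $T=M/V$. Then for every label shift,*
$$\mathbb E\sup_{\Pi}\big|\widehat{\mathrm{cov}}(x,t)-\mathrm{cov}_{\mathcal Q}(x,t)\big|\le C\,\|w\|\,\sup_\Pi\mathcal E_x(T)^{\gamma}.$$

For a finite family one can take $V=\max\{1,\log_2|\Pi|\}$. Let $\Delta$ be the supremum on the left. Every accepted pair has coverage at least $\alpha-\Delta$, and every pair with coverage at least $\alpha+\Delta$ is accepted. The theorem therefore controls both validity and conservatism.

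Our main result is that $\mathcal E_x$ is the right measure of difficulty for each individual rule. Let $\mathcal W$ be the class of label shifts with $1/2\le w\le2$. Define the minimax certification error
$$\mathrm{Err}_M(x)=\sup_t\ \inf_{\hat p}\ \sup_{w\in\mathcal W}\ \mathbb E\,\big|\hat p-\mathrm{cov}_{\mathcal Q}(x,t)\big|,$$
where $\hat p$ ranges over all estimators that know $\mathcal P$ and see the test data.

**Theorem 2.** *Under Assumption 1, for every dimension $n$, every decision rule $x$ and every $M\ge3$,*
$$C^{-1}\,\mathcal E_x(M)^{1/(1-\bar\rho^2)}\ \le\ \mathrm{Err}_M(x)\ \le\ C\,\mathcal E_x(M)^{\gamma}.$$
*In contrast, every estimator $\hat{\mathcal Q}$ has $\sup_{w\in\mathcal W}\mathbb E\,D_{\rm TV}(\mathcal Q,\hat{\mathcal Q})\ge1/80$.*

The last statement shows that a guarantee containing $D_{\rm TV}(\mathcal Q,\hat{\mathcal Q})$ cannot vanish uniformly over bounded shifts, whichever density ratio estimator is used.

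The intuition for the first statement is as follows. A shift can escape detection by oscillating at frequency about $\sqrt{\log M}$. Such an oscillation affects the law of $c^\top x$ substantially only if its direction is nearly parallel to $x$. A bounded shift cannot oscillate strongly in many directions at once, so it cannot mislead a diverse rule.

### 3.3 Conditional Coverage and VaR Regret

Let $r=d\mathcal Q_z/d\mathcal P_z$ be the density ratio of the contexts. Estimating $r$ involves no deconvolution, and one can use the probabilistic classifier that Cai et al. use for covariate shift. Fix an estimate $\hat r$ with $\mathbb E_{\mathcal P}|\hat r-r|\le T^{-1/2}$, where $T\ge3$. With $s_m,\lambda_m$ from Algorithm 1 and $\xi\sim\mathcal N(0,I)$, define the signed weight
$$\hat w(c)=\sum_m\lambda_m\,\mathbb E_\xi\,\hat r\big(s_mR^{-1}(c-\mu)+(I-s_m^2R^{-2})^{1/2}\xi\big).$$
Let $\hat t(z,x)$ be the smallest $t\in[-\infty,\infty]$ such that
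$$\mathbb E_{\mathcal P}\big[\hat w(c)\,(\mathbf 1\{c^\top x\le t\}-\alpha)\mid z\big]=0.\tag{2}$$
A solution exists because the left side is continuous in $t$, with endpoint values $-\alpha\,\mathbb E_{\mathcal P}[\hat w|z]$ and $(1-\alpha)\mathbb E_{\mathcal P}[\hat w|z]$.

Let $\mathcal X(z,a)=\{x_1(z,a),\dots,x_J(z,a)\}$ be a list of candidate rules. Let $\mathcal E_{\mathcal X}$ be the supremum of $\mathcal E_x$ over all rules that select from this list. The bounds below have no explicit dependence on $J$, so the list may be an arbitrarily fine net.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) For every label shift,*
$$\mathbb E_{\mathcal Q}\max_{x\in\mathcal X(z,a)}\big|\mathcal Q(c^\top x\le\hat t(z,x)\mid z)-\alpha\big|\le C\|w\|\,\mathcal E_{\mathcal X}(T)^\gamma .$$

*(b) Suppose that $1/W\le w\le W$ and that all candidates have norm at most $D$. Standardize $\hat t(z,x)$ by the mean and standard deviation of $c^\top x\mid z$ under $\mathcal P$, clip it to*
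$$\mathcal I=\big[\Phi^{-1}(\alpha/W^2),\ \Phi^{-1}(1-(1-\alpha)/W^2)\big],$$
*and return to the original scale. Let $\hat x$ minimize the result over $\mathcal X(z,a)$. Then, with $C'$ depending also on $\alpha$ and $W$,*
$$\mathbb E_{\mathcal Q}\Big[\mathrm{VaR}_\alpha^{\mathcal Q}(c^\top\hat x\mid z)-\min_{x\in\mathcal X(z,a)}\mathrm{VaR}_\alpha^{\mathcal Q}(c^\top x\mid z)\Big]\le C'D\,\mathcal E_{\mathcal X}(T)^\gamma.$$

*(c) Conversely, fix a rule with $\Psi_x(M)\ge2M^{-(1-\bar\rho^2)/2}$, and let $M\ge M_0(\alpha)$. For any certificate $\hat t$ built from the test data, there is a $w\in\mathcal W$ with $|r-1|\le M^{-1/2}$ such that*
$$\mathbb E\,\big|\mathcal Q(c^\top x\le\hat t\mid z,a)-\alpha\big|\ge\mathcal E_x(M)^{1/(1-\bar\rho^2)}/C'',$$
*where $C''$ depends also on $\alpha$.*

Here $\Phi$ is the standard normal distribution function, and $\phi$ will denote its density. Since $\mathcal E_{\mathcal X}(T)\le1/\log T$, any consistent estimate of $r$ gives asymptotic conditional coverage and, for bounded shifts, vanishing regret. In part (c), the estimate $\hat r\equiv1$ has accuracy $M^{-1/2}$. So for these rules, the dependence on $T$ in (a) is also optimal up to a power.

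The constants do not depend on the dimension, but the accuracy of $\hat r$ may. If $w\le W$, the empirical Hermite series of degree $k$ estimates $r$ with mean squared error at most $W(n+1)^k/M+W\bar\rho^{2k}$. Hence $(n+1)^{O(\log T)}$ contexts always suffice.

### 3.4 Other Training Distributions

**Corollary 1.**

*(a) (Estimated model.) Suppose Algorithm 1 uses the empirical mean and covariance of $N$ labeled training samples. Then Theorem 1 holds with $T=\min\{M/V,\ N/(n+d)^2\}$, provided $T\ge3$.*

*(b) (Nonlinear and heteroscedastic models.) Suppose the context has a component $y$ with an arbitrary law, and Assumption 1 holds conditionally on $y$. The means, the covariances and the law of $a$ may depend arbitrarily on $y$. Define $\Psi_x$ using two instances that share $y$, and measure angles by correlations given $y$. Then Theorems 1–3 hold for the larger class of shifts $w(c,y)$.*

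*(c) (Few informative directions.) Suppose some canonical correlations are zero and the rest lie in $[\underline\rho,\bar\rho]$. Let $\perp$ denote the coordinates with zero correlation, and simulate $c_\perp$ from $\mathcal P$. Then Theorem 1 holds with the extra term*
$$\|w\|\sup_\Pi\big(\mathbb E|\cos\angle(x_\perp,x'_\perp)|\big)^{1/2}.$$
*Here $x,x'$ are the decisions on two training instances that share $c$ and are otherwise independent. The cosine is zero if either vector vanishes.*

Part (b) allows covariate shift in $y$ together with label shift. It includes the model $c=f(z)+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma_2^2I)$ and any $f$, whenever the law of $f(z)$ is a mixture of the laws $\mathcal N(y,\sigma_1^2I)$. One draws $y$ from its conditional law given $f(z)$, which label shift does not change. Part (c) applies even though $\mathcal Q$ is not identifiable.

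Some restriction on $\mathcal P$ is necessary. If $c=z+\epsilon$ with $\epsilon$ uniform on $[-1,1]$, the shifts $1\pm\frac12\sin(\pi c)$ give the same law of $z$ but different conditional laws of $c$.

## 4 Values of Decision Diversity

**An Analytical Example.** Take $n$ independent copies of the example of Cai et al. Thus $c=z+\epsilon$ with $z\sim\mathcal N(0,\sigma_1^2I)$ and $\epsilon\sim\mathcal N(0,\sigma_2^2I)$, and $x\in[-1,1]^n$. Consider the rule $x=-\mathrm{sign}(z)$. The cosine between two decisions is an average of $n$ independent signs, so Hoeffding's inequality gives
$$\max\{M^{-1},2^{-n}\}\le\Psi_x(M)\le M^{-1/2}+2e^{-n/4}.$$
By Theorem 2, up to constant factors, $\mathrm{Err}_M(x)$ lies between two fixed powers of
$$\max\Big\{\frac1M,\ \frac{2^{-n}}{\log M}\Big\}.$$
For a small target accuracy $\delta$, this gives two regimes.

- If $n\le C^{-1}\log(1/\delta)$, every method needs at least $\exp(\delta^{-1/C})$ test contexts.
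- If $n\ge C\log(1/\delta)$, Algorithm 1 needs only $\delta^{-C}$.

Shifts remain harmful in high dimension if they are ignored. Multiplying the covariance of $c$ by $1+n^{-1/2}$ keeps $\|w\|$ bounded as $n\to\infty$, yet it moves the conditional mean of $c^\top x$ by a constant number of standard deviations.

**Diversity from Contexts.** The same phenomenon occurs for any feasible set on which the context is valuable. Let $\mathcal X_0$ be compact, with $\|x\|\le D$ on $\mathcal X_0$, and put $\mathrm{OPT}(z)=\min_{\mathcal X_0}\mathbb E_{\mathcal P}[c|z]^\top x$. The saving from observing the context is at most $D\sqrt n$.

**Proposition 1.** *Suppose this saving is at least a fraction $\tau>0$ of its upper bound:*
$$\min_{\mathcal X_0}\mu^\top x-\mathbb E_{\mathcal P}\,\mathrm{OPT}(z)\ge\tau D\sqrt n.$$
*Then every rule with values in $\mathcal X_0$ and $\mathbb E_{\mathcal P}[c|z]^\top x\le\mathrm{OPT}(z)+\tau D\sqrt n/4$ satisfies*
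$$\Psi_x(T)\le T^{-\tau^2/64}+4e^{-\tau^2n/32}.$$

The condition on the rule holds for the robust solution of any uncertainty set that contains $\mathbb E_{\mathcal P}[c|z]$ and lies within distance $\tau\sqrt n/4$ of it. If $1/W\le w\le W$ and $\tau\sqrt n\ge8\max_{y\in\mathcal I}|y|$, it also holds for the VaR-optimal decision under $\mathcal Q$, because every standardized VaR lies in $\mathcal I$ (Appendix B.3). Theorems 1 and 3 then give rates polynomial in $T$, down to a floor that is exponentially small in $n$.

**Diversity from Constraints.** The distribution of $(A,b)$ also affects the rate, and here we can give explicit exponents.

**Proposition 2.** *Let $R=\rho I$ and $\kappa\in(0,1)$.*

*(a) Suppose $|\cos\angle(x(z,a),x(z,a'))|\le\kappa$ with probability at least $1-p$, where $a'$ is an independent copy of $a$. Then*
$$\mathrm{Err}_M(x)\le C\big(M^{-\gamma_\kappa}+\sqrt p\big),\qquad\gamma_\kappa=\frac{\log(\rho^2+(1-\rho^2)\kappa)}{2\log\rho^2}.$$

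*(b) Suppose $\cos^2\angle(x,v)\ge\kappa$ with probability at least $1/2$ for some fixed $v$, and $\kappa\log M\ge1$. Then*
$$\mathrm{Err}_M(x)\ge\frac{M^{-(1-\kappa)/2}}{C\sqrt{\log M}}.$$

For instance, suppose each of $n/2$ customers is present independently with probability $\kappa$ and must be served in one of two ways. The constraints are $x_{2i-1}+x_{2i}=b_i\in\{0,1\}$, and we condition on $b\ne0$. For large $n$, up to an arbitrarily small change in $\kappa$, part (a) applies to every vertex-valued rule with $p$ exponentially small. Part (b) applies to the rule that always takes the first option. For $\rho^2=1/2$ and $\kappa=0.1$, the two exponents are about $0.43$ and $0.45$. Both are close to the exponent $1/2$ available with labeled test data.

**Discussions.** Under label shift, the risk of a decision can be learned when the test distribution cannot, and diversity determines how fast. Our characterization holds up to a power. The general exponent $\gamma$ in our proof is small, and we have not determined the exact exponent for each rule. The proofs also rely on conditionally Gaussian noise. It would be useful to know which other noise laws admit such a characterization.

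## Appendix A: Hermite Tails and Extrapolation

Except in the proof of Proposition 1, we take $\mu=0$, which amounts to subtracting $\mu^\top x$ from each certificate. Expectations over instances are under $\mathcal P$ unless marked otherwise. Norms and inner products of functions refer to the standard Gaussian measure. Put
$$\sigma^2=1-\bar\rho^2,\qquad\theta=\frac{1-\bar\rho^2}{1+\bar\rho^2},\qquad\gamma=\frac{\theta^2}{64\log L}.$$

For a diagonal matrix $\Lambda$ with entries in $[0,1]$, let $U_\Lambda f(y)=\mathbb Ef(\Lambda y+(I-\Lambda^2)^{1/2}\xi)$. Write $f_k$ for the Hermite component of $f$ of degree $k$, and $f_{>K}=\sum_{k>K}f_k$. We use the following standard facts (O'Donnell, 2014, Chapter 11).

- $U_\Lambda$ is self-adjoint and contracts every $L^p$, and $U_\Lambda U_{\Lambda'}=U_{\Lambda\Lambda'}$.
- For scalar $s$, we have $U_sf=\sum_ks^kf_k$ and $\|U_sf\|_2\le\|f\|_{1+s^2}$. The inequality is due to Nelson (1973).
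- The normalized Hermite polynomials satisfy $\mathbb E\,h_j(u^\top\xi)h_k(u'^\top\xi)=\mathbf 1\{j=k\}(u^\top u')^j$ for unit vectors $u,u'$.

### A.1 Diverse Rules Have Small Hermite Tails

**Lemma 1.** *Let $x$ be a rule, $t$ a certificate, $\alpha\in[0,1]$ and $|\chi(z,a)|\le1$. Define*
$$g(c)=\mathbb E\big[\chi\cdot(\mathbf 1\{c^\top x\le t\}-\alpha)\mid c\big].$$
*For every integer $K\ge1$,*
$$\|g_{>K}\|^2\le CK^{-1/2}\,\Psi_x(e^{\theta K/8})^{\theta}.$$
*This requires only that the entries of $R$ lie in $[0,\bar\rho]$.*

*Proof.* Rescale so that $\|x\|=1$. By dominated convergence we may assume $t$ is finite.

Let $\zeta=\bar\rho c+\sigma\xi_0$. We can realize $z$ as $(R/\bar\rho)\zeta+(I-R^2/\bar\rho^2)^{1/2}\xi_1$, where $\xi_0,\xi_1$ are independent standard Gaussians. Absorb $\xi_1$ into $a$. Then $x,t,\chi$ are functions of $(\zeta,a)$, and $c=\bar\rho\zeta+\sigma\epsilon$, where $\epsilon$ is standard Gaussian and independent of $(\zeta,a)$.

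Put $Y=c^\top x-t$. Almost surely,
$$\mathbf 1\{Y\le0\}=\frac12-\frac1\pi\int_0^\infty\frac{\sin\omega Y}\omega\,d\omega,$$
and the integral over any subinterval has absolute value at most $2$. Split the integral at $\Omega=\sqrt K/2$. This gives $g=g^{\rm lo}+g^{\rm hi}$, where the constant $\frac12-\alpha$ is assigned to $g^{\rm lo}$.

*Step 1: low frequencies.* Write $\epsilon=(\epsilon_1+\epsilon_2)/\sqrt2$ with independent standard Gaussians $\epsilon_1,\epsilon_2$. Define
$$Y_1=x^\top(\bar\rho\zeta+\sqrt2\sigma\epsilon_1)-t,\qquad F=\chi\Big(\frac12-\alpha-\frac1\pi\int_0^\Omega e^{\sigma^2\omega^2/2}\,\frac{\sin\omega Y_1}\omega\,d\omega\Big).$$
Given $(c,\zeta,a)$, the variable $Y_1$ has law $\mathcal N(Y,\sigma^2)$. Hence $\mathbb E[F|c]=g^{\rm lo}$. The second mean value theorem for integrals gives $|F|\le2e^{\sigma^2\Omega^2/2}=2e^{\sigma^2K/8}$.

Now $c=\tilde\rho\tilde c+\sigma\epsilon_2/\sqrt2$, where $\tilde\rho^2=1-\sigma^2/2$ and $\tilde c$ is standard Gaussian. The pair $(F,\tilde c)$ is independent of $\epsilon_2$. Therefore $g^{\rm lo}=U_{\tilde\rho}f$ with $f(\tilde c)=\mathbb E[F|\tilde c]$, and
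$$\|g^{\rm lo}_{>K}\|\le\tilde\rho^K\|f\|\le2e^{-\sigma^2K/8}.\tag{3}$$

*Step 2: high frequencies.* Let $(\zeta',a')$ be a conditionally independent copy of $(\zeta,a)$ given $c$. Let $x',Y',\chi'$ be the associated quantities, and put $\kappa=x^\top x'$. Given $(\zeta,a,\zeta',a')$, the cost $c$ is Gaussian with covariance $(1+2\bar\rho^2/\sigma^2)^{-1}I=\theta I$. So $(Y,Y')$ is conditionally Gaussian with variances $\theta$ and correlation $\kappa$. For $\omega,\omega'\ge\Omega$, the product formula for sines gives
$$\big|\mathbb E[\sin\omega Y\sin\omega'Y'\mid\zeta,a,\zeta',a']\big|\le e^{-\theta(\omega^2+\omega'^2-2|\kappa|\omega\omega')/2}\le e^{-\theta(\omega-\omega')^2/2}\,e^{-\theta(1-|\kappa|)\Omega^2}.$$
Since $1/(\omega\omega')\le(\omega^{-2}+\omega'^{-2})/2$,
$$\int_\Omega^\infty\!\!\int_\Omega^\infty\frac{e^{-\theta(\omega-\omega')^2/2}}{\omega\omega'}\,d\omega\,d\omega'\le\frac{\sqrt{2\pi/\theta}}\Omega .$$
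The quantity $\|g^{\rm hi}\|^2$ is the expectation of the product of the high-frequency terms of the two copies. Truncate both integrals, apply Fubini's theorem, and remove the truncation by bounded convergence. Using $1-|\kappa|\ge(1-\kappa^2)/2$, we obtain
$$\|g^{\rm hi}\|^2\le(\theta K)^{-1/2}\,\mathbb E\,e^{-q(1-\kappa^2)},\qquad q=\theta K/8.\tag{4}$$

*Step 3: removing the shared cost.* The two decisions in (4) are dependent through $c$. Let $G$ be an independent $n\times n$ matrix of standard Gaussians, and set $\varphi_G(x)=\exp(\sqrt q\,x^\top Gx-q)$. For unit vectors,
$$\mathbb E_G\,\varphi_G(x)\varphi_G(x')=e^{-q(1-\kappa^2)}.$$
For fixed $G$, the function $\mathbb E[\varphi_G|c]$ is $U_{\bar\rho}$ applied to $\mathbb E[\varphi_G|\zeta]$. Note that $1/(1+\bar\rho^2)=\theta+(1-\theta)/2$. The inequalities of Nelson, Jensen and Hölder give
$$\mathbb E\,\varphi_G(x)\varphi_G(x')=\big\|\mathbb E[\varphi_G|c]\big\|_2^2\le\|\varphi_G\|_{1+\bar\rho^2}^2\le(\mathbb E\varphi_G)^{2\theta}(\mathbb E\varphi_G^2)^{1-\theta}.$$
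We have $\mathbb E_G(\mathbb E\varphi_G)^2=\Psi_x(e^q)$ and $\mathbb E_G\mathbb E\varphi_G^2=1$. Averaging over $G$ and applying Hölder's inequality again yields
$$\mathbb E\,e^{-q(1-\kappa^2)}\le\Psi_x(e^q)^\theta.\tag{5}$$

Finally, $\Psi_x(e^q)^\theta\ge e^{-\theta^2K/8}\ge e^{-\sigma^2K/8}$. So the square of the right side of (3) is at most $CK^{-1/2}\Psi_x(e^q)^\theta$. Together with (4) and (5), this proves the lemma. ∎

### A.2 Extrapolation

**Lemma 2.** *The weights of Algorithm 1 satisfy $\sum_m|\lambda_m|\le L^K$. The function $\bar w=\sum_m\lambda_mU_{s_m}w$ satisfies $|\langle w-\bar w,g\rangle|\le\|w\|\,\|g_{>K}\|$ for every $g\in L^2$.*

*Proof.* The nodes have spacing $\underline\rho/(2K)$, so $|\lambda_m|\le(2K/\underline\rho)^K/(m!\,(K-m)!)$. These bounds sum to $(4K/\underline\rho)^K/K!\le L^K$.

We have $w-\bar w=\sum_ke_kw_k$, where $e_k=1-\sum_m\lambda_ms_m^k$ is the error at $1$ of Lagrange interpolation of $s^k$. Thus $e_k=0$ for $k\le K$. For $k>K$, the error is $\prod_m(1-s_m)$ times the divided difference of $s^k$ at $s_0,\dots,s_K,1$. That divided difference is the sum of all monomials of degree $k-K-1$ in these points. Hence
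$$e_k=\prod_m(1-s_m)\sum_{i_0+\dots+i_K\le k-K-1}s_0^{i_0}\cdots s_K^{i_K}.$$
The unrestricted sum equals $\prod_m(1-s_m)^{-1}$, so $e_k\in[0,1]$. The Cauchy–Schwarz inequality finishes the proof. ∎

We now insert the value of $K$ from Algorithm 1. The function $\Psi_x$ is nonincreasing, and Jensen's inequality gives $\Psi_x(T^s)\le\Psi_x(T)^s$ for $0<s\le1$. Take $s=\theta/(32\log L)$, so that $e^{\theta K/8}\ge T^s$. Lemma 1 then gives $\|g_{>K}\|\le C(\log T)^{-1/4}\Psi_x(T)^\gamma$. Also $L^K\le LT^{1/4}$, $T^{-2}\le\mathcal E_x(T)\le1$ and $\gamma\le1/8$. For $g$ as in Lemma 1, we conclude that
$$|\langle w-\bar w,g\rangle|\le C\|w\|\,\mathcal E_x(T)^\gamma,\qquad L^KT^{-1/2}\le L\,\mathcal E_x(T)^\gamma.\tag{6}$$

## Appendix B: Proof of Theorems

### B.1 Proof of Theorem 1

By (1), $r=U_Rw$. The density ratio of $c_{jm}$ with respect to $\mathcal P_c$ is therefore $U_{s_mR^{-1}}r=U_{s_m}w$. Under $\mathcal Q$, the variable $a'_j$ is independent of $z'_j$ and keeps its training law. So for fixed $m$, the triples $(c_{jm},z_{jm},a_j')$ are i.i.d. from the label shift with ratio $U_{s_m}w$.

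Take $g$ as in Lemma 1, with $\chi=1$ and $\alpha=0$. Then $\mathrm{cov}_{\mathcal Q}(x,t)=\langle w,g\rangle$ and $\mathbb E\,\widehat{\mathrm{cov}}(x,t)=\langle\bar w,g\rangle$. The first inequality in (6) bounds the bias.

For a class of events of VC dimension at most $V$, the expected uniform deviation of empirical frequencies is at most a universal constant times $\sqrt{V/M}$ (Vershynin, 2018, Theorem 8.3.23). Applying this for each $m$ gives
$$\mathbb E\sup_\Pi|\widehat{\mathrm{cov}}-\mathbb E\,\widehat{\mathrm{cov}}|\le CL^KT^{-1/2}.$$
The second inequality in (6) and $\|w\|\ge1$ complete the proof. ∎

### B.2 Proof of Theorem 2

The upper bound is Theorem 1 for a single pair.

*A two-point bound.* Call $\psi(c)$ *hidden* if $\mathbb E\psi=0$, $|\psi|\le2$ and $|\mathbb E[\psi|z]|\le2M^{-1/2}$. Then $w_\pm=1\pm\psi/4$ belong to $\mathcal W$, and their context ratios satisfy $|r_\pm-1|\le M^{-1/2}/2$. Since $r_++r_-=2$,
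$$\mathbb E(\sqrt{r_+}-\sqrt{r_-})^2\le\tfrac12\mathbb E(r_+-r_-)^2\le\frac1{2M}.$$
Squared Hellinger distance is subadditive over products, so the two laws of the test data are within total variation $1/\sqrt2<3/4$. Integrating against the minimum of these two laws gives the following statement.

$(\ast)$ If the losses of every possible output under $\mathcal Q_+$ and $\mathcal Q_-$ sum to at least $\Delta$, then every procedure has expected loss at least $\Delta/8$ under one of them.

*Oscillating shifts.* Fix a unit vector $v$ and let $\omega^2=\sigma^{-2}\log M$. By (1), $|\mathbb E[e^{i\omega v^\top c}|z]|\le M^{-1/2}$. So both
$$\psi_1=\sin(\omega v^\top c)\qquad\text{and}\qquad\psi_2=\cos(\omega v^\top c)-e^{-\omega^2/2}$$
are hidden. For $\psi_1$,
$$D_{\rm TV}(\mathcal Q_+,\mathcal Q_-)=\tfrac14\mathbb E|\psi_1|\ge\tfrac14\mathbb E\psi_1^2=\tfrac18(1-e^{-2\omega^2})\ge\tfrac1{10}.$$
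With $(\ast)$, this proves the last claim of the theorem.

Condition on $(z,a)$, and let $Y$ be $c^\top x$ standardized under $\mathcal P$. Gaussian regression gives $v^\top c=m+\beta Y+\nu Y_\perp$, where $Y,Y_\perp$ are independent standard normals and $m,\beta,\nu$ depend on $(z,a)$. Moreover,
$$\beta^2+\nu^2=v^\top(I-R^2)v\in[\sigma^2,1],\qquad\nu^2=\min_{s\in\mathbb R}\,(v-sx)^\top(I-R^2)(v-sx)\le\sin^2\angle(x,v),\tag{7}$$
and
$$\mathbb E[e^{i\omega v^\top c}\mid z,a,Y]=e^{-\omega^2\nu^2/2}\,e^{i\omega(m+\beta Y)}.\tag{8}$$

If $\omega|\beta|\ge1/2$, then $[-3\pi,3\pi]$ contains a half-period on which $\sin\omega(m+\beta y)\ge0$. Let $[y_1,y_2]$ be the leftmost one. The sine integrates over it to $2/(\omega|\beta|)\ge2/\omega$. If $\omega|\beta|<1/2$, set $y_1=y_2=0$.

Each $y_i$ defines a certificate through the event $\{Y\le y_i\}$. For $\psi_1$, its coverages under $\mathcal Q_+$ and $\mathcal Q_-$ differ by $\Delta_i=\frac12\mathbb E[\psi_1\mathbf 1\{Y\le y_i\}]$. By (8),
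$$\Delta_2-\Delta_1\ge\frac{\phi(3\pi)}\omega\,\mathbb E\big[e^{-\omega^2\nu^2/2};\ \omega|\beta|\ge\tfrac12\big].$$
One of the $|\Delta_i|$ is at least half of this. So $(\ast)$ gives
$$\mathrm{Err}_M(x)\ge\frac1{C\omega}\,\mathbb E\big[e^{-\omega^2\nu^2/2};\ \omega|\beta|\ge\tfrac12\big].\tag{9}$$

Write $\Psi=\Psi_x(M)$. We distinguish two cases.

*Case 1: $\Psi\ge2M^{-\sigma^2/2}$.* By averaging over $x'$, there is a $v$ with $\mathbb EM^{-\sin^2\angle(x,v)}\ge\Psi$. Let $B=\{\sin^2\angle(x,v)\le\sigma^2/2\}$. Then $\mathbb E[M^{-\sin^2\angle(x,v)};B]\ge\Psi/2$. On $B$, (7) gives $\omega^2\beta^2\ge\frac12\log M\ge\frac14$. By (7) and Jensen's inequality,
$$\mathbb E[e^{-\omega^2\nu^2/2};B]\ge\mathbb E\big[(M^{-\sin^2\angle(x,v)}\mathbf 1_B)^{1/\sigma^2}\big]\ge(\Psi/2)^{1/\sigma^2}.\tag{10}$$
So (9) gives $\mathrm{Err}_M(x)\ge\Psi^{1/\sigma^2}/(C\sqrt{\log M})\ge\mathcal E_x(M)^{1/\sigma^2}/C$.

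*Case 2: $\Psi<2M^{-\sigma^2/2}$.* The function $\psi=M^{-1/2}\mathrm{sign}(c_1)$ is hidden. Take $t=+\infty$ if $z_1>0$ and $t=-\infty$ otherwise. The two coverages differ by $\arcsin(R_{11})/(2\pi\sqrt M)$. By $(\ast)$, $\mathrm{Err}_M(x)\ge M^{-1/2}/C$. Since $M^{-1/2}>(\Psi/2)^{1/\sigma^2}$, the lower bound follows. ∎

### B.3 Proof of Theorem 3

(a) Let $x(z,a)$ be the first candidate attaining the maximum. Let $t=\hat t(z,x)$, and let $\chi$ be the sign of its conditional coverage error. With $g$ as in Lemma 1, the quantity to be bounded is $\langle w,g\rangle$. Equation (2) gives $\langle\hat w,g\rangle=0$. Also $\hat w-\bar w=\sum_m\lambda_mU_{s_mR^{-1}}(\hat r-r)$ and $|g|\le1$. Hence
$$\langle w,g\rangle=\langle w-\bar w,g\rangle+\langle\bar w-\hat w,g\rangle\le|\langle w-\bar w,g\rangle|+L^KT^{-1/2}.$$
Now apply (6).

(b) The conditional density ratio $w(c)/r(z)$ lies in $[W^{-2},W^2]$. So under $\mathcal Q$, the standardized cost has conditional density between $W^{-2}\phi$ and $W^2\phi$. Its $\alpha$-quantile therefore lies in $\mathcal I$, and clipping cannot increase the coverage error. The clipped certificate differs from the VaR by at most $DW^2/\min_{\mathcal I}\phi$ times the coverage error. The regret of $\hat x$ is at most twice the largest such difference over the candidates. Now apply (a).

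(c) Use $v$ and $B$ from Case 1 above, and let $\psi\in\{\psi_1,\psi_2\}$. Put $y_\alpha=\Phi^{-1}(\alpha)$ and $H(y)=\mathbb E[\psi\cdot(\mathbf 1\{Y\le y\}-\alpha)\mid z,a]$. For any standardized certificate $y$,
$$r_\pm(z)\big(\mathcal Q_\pm(Y\le y\mid z,a)-\alpha\big)=\Phi(y)-\alpha\pm H(y)/4 .$$
The absolute values of these two expressions sum to $2\max\{|\Phi(y)-\alpha|,|H(y)|/4\}$. Since $|H(y)-H(y_\alpha)|\le2|\Phi(y)-\alpha|$, this sum is at least $|H(y_\alpha)|/3$. Integrating under $\mathcal P$ shows that $(\ast)$ applies with $\Delta=\mathbb E|H(y_\alpha)|/3$.

The constant in $\psi_2$ does not contribute to $H(y_\alpha)$. By (8), the values of $H(y_\alpha)$ for $\psi_2$ and $\psi_1$ are the real and imaginary parts of a number of modulus $e^{-\omega^2\nu^2/2}|S(\omega\beta)|$, where
$$S(k)=\int(\mathbf 1\{y\le y_\alpha\}-\alpha)\,e^{iky}\phi(y)\,dy .$$
Integration by parts and the Riemann–Lebesgue lemma give $|kS(k)|\to\phi(y_\alpha)$ as $|k|\to\infty$. On $B$ we have $\frac12\log M\le\omega^2\beta^2\le\omega^2$. So $|S(\omega\beta)|\ge\phi(y_\alpha)/(2\omega)$ there, once $M\ge M_0(\alpha)$. By (10), one of the two choices of $\psi$ has
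$$\mathbb E|H(y_\alpha)|\ge\frac{\phi(y_\alpha)}{4\omega}(\Psi/2)^{1/\sigma^2},$$
which proves the claim. ∎

### B.4 Proof of Corollary 1

(a) Let $\Gamma=\mathrm{Cov}(c)$, $f(z)=\mathbb E[c|z]-\mathbb Ec$ and $\Xi=\mathrm{Cov}(f(z))$. In arbitrary coordinates, Step 2 draws a cost from
$$\mathcal N\big(\mathbb Ec+s_m\Gamma\Xi^{-1}f(z),\ \Gamma-s_m^2\Gamma\Xi^{-1}\Gamma\big),$$
and then draws a context given that cost. This is a Gaussian kernel whose mean is affine in $z$. Its parameters are obtained from the mean and covariance of $(c,z)$ by sums, products and inverses. The construction is affine equivariant, so we may work in the true canonical coordinates. There, all the inverted matrices have spectrum in $[1/C,C]$. So does the covariance of the kernel, because $s_m\le\underline\rho/2$.

Let $\Delta$ be the sum of the operator norm errors of the empirical mean and covariance. Then $\mathbb E\Delta\le C\sqrt{(n+d)/N}$ (Vershynin, 2018, Theorem 4.7.1). If $\Delta\le1/C$, the parameters of the kernel change by at most $C\Delta$. The Gaussian relative entropy formula and Pinsker's inequality then bound the total variation between the true and fitted kernels at $z$ by $C\Delta(n+d+\|z\|^2)^{1/2}$.

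By Cauchy–Schwarz, the simulated laws are within total variation $C\|w\|\Delta\sqrt{n+d}$. After enlarging the constant, this bound is trivial when $\Delta$ is not small. If the fitted kernel is undefined, any kernel may be used in its place. The extra expected bias is thus at most $C\|w\|L^KT^{-1/2}$, which (6) controls. The VC bound holds conditionally on the training data.

(b) Use the coordinates (1), and the operators $U_\Lambda$, conditionally on $y$. The identities in B.1 and B.3(a) are linear in $w$, so they remain valid even when $\mathbb E[w|y]\ne1$. Apply Lemmas 1 and 2 for each $y$, and average using Cauchy–Schwarz and the concavity of $s\mapsto s^\theta$. This gives (6), and the upper bounds follow as before.

For the lower bounds, let $v(y)$ be a measurable maximizer of the continuous function $v\mapsto\mathbb E[M^{-\sin^2\angle(x,v)}|y]$ on the sphere. The resulting perturbations have mean zero given $y$ and are hidden. The arguments in B.2 and B.3(c) are otherwise unchanged.

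(c) Let $c_\parallel$ be the informative coordinates. The test data have the same law under $w$ and under $\mathbb E[w|c_\parallel]$. The proof of Theorem 1 applies to the latter shift, because Lemma 1 allows zero correlations. The two coverages differ by at most $\|w\|\,\|g-\mathbb E[g|c_\parallel]\|$.

Let $\ell,\ell'$ be the coverage indicators of two instances that share $c$. Then
$$\|g-\mathbb E[g|c_\parallel]\|^2=\mathbb E\,\mathrm{Cov}(\ell,\ell'\mid c_\parallel,z,a,z',a').$$
Under this conditioning, $\ell$ and $\ell'$ are functions of the Gaussian variables $c_\perp^\top x_\perp$ and $c_\perp^\top x'_\perp$. Their Hermite expansions bound the covariance by $|\cos\angle(x_\perp,x'_\perp)|$. ∎

### B.5 Proof of Proposition 1

Necessarily $\tau\le1$. Let $u=x/\|x\|$, and let $u'$ be the direction of an independent decision. The function $\mathrm{OPT}$ is $D$-Lipschitz. By Gaussian concentration, with probability at least $1-4e^{-\tau^2n/32}$,
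$$\mathrm{OPT}(z)\le\mathbb E\,\mathrm{OPT}+\tfrac14\tau D\sqrt n,\qquad|u'^\top Rz|\le\tfrac14\tau\sqrt n,\qquad\|z\|\le2\sqrt n .$$
On this event, $(\mu+Rz)^\top x\le\mu^\top x-\tau D\sqrt n/2$. Therefore
$$\tfrac12\tau\sqrt n\le|u^\top Rz|\le|u'^\top Rz|+\|z\|\sin\angle(u,u').$$
This gives $\sin\angle(u,u')\ge\tau/8$, and the bound on $\Psi_x$ follows. ∎

### B.6 Proof of Proposition 2

Take $\underline\rho=\bar\rho=\rho$.

(a) Write $c=\rho z+\sigma\epsilon$ and $u=x/\|x\|$. Expand
$$\mathbf 1\{c^\top x\le t\}=\sum_je_j(z,a)\,h_j(u^\top\epsilon),\qquad\sum_je_j^2\le1.$$
Let $\ell_j(z,\epsilon)$ be the $j$th term averaged over $a$. It has Hermite degree exactly $j$ in $\epsilon$. With primes denoting evaluation at $(z,a')$,
$$\|\ell_j\|^2=\mathbb E[e_je_j'(u^\top u')^j]\le\kappa^jq_j+p_j,$$
where $q_j=\mathbb E|e_je_j'|$ and $p_j=\mathbb E[|e_je_j'|;\,|u^\top u'|>\kappa]$. By Cauchy–Schwarz, $\sum q_j\le1$ and $\sum p_j\le p$.

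Let $\mathcal J=\{j:p_j\le\kappa^jq_j\}$ and $F=\sum_{j\in\mathcal J}\kappa^{-j/2}\ell_j$. Then $\|F\|^2\le2$ and $\|\sum_{j\notin\mathcal J}\ell_j\|^2\le2p$. Write $\epsilon=\sqrt\kappa\,\epsilon_1+\sqrt{1-\kappa}\,\epsilon_2$, so that $\mathbb E[F(z,\epsilon_1)|z,\epsilon]=\sum_{j\in\mathcal J}\ell_j$. As in Step 1 of Lemma 1, the function $g(c)=\mathcal P(c^\top x\le t\mid c)$ then satisfies
$$\|g-U_{\tilde\rho}f\|^2\le2p\quad\text{for some }f\text{ with }\|f\|^2\le2,\qquad\tilde\rho^2=\rho^2+\sigma^2\kappa .$$

Estimate the coverage by the test average of $\sum_{k\le K}(\tilde\rho/\rho)^kf_k(z)$, now with $K=\lfloor\log M/\log\rho^{-2}\rfloor$. Its mean is $\sum_{k\le K}\tilde\rho^k\langle w,f_k\rangle$, so its bias is at most $C(\tilde\rho^K+\sqrt p)$. Since $r\le2$, its variance is at most $4(\tilde\rho/\rho)^{2K}/M\le4\tilde\rho^{2K}$. Finally, $\tilde\rho^K\le M^{-\gamma_\kappa}/\rho$.

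(b) Here $\omega^2\nu^2=\sin^2\angle(x,v)\log M$ and $\omega^2\beta^2=\cos^2\angle(x,v)\log M$. The claim follows from (9). ∎
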